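# Hardness of Embedding Functions for In-Network Computation: One Reduction for Delay and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing the operations of a directed acyclic computation graph on the nodes of a communication network, with the sources and the sink at fixed locations. The main theorem of Vyavahare, Limaye and Manjunath states that minimizing the delay and minimizing the cost of such an embedding are both NP-complete, and that the second problem is MAX SNP-hard. We prove all three statements with one reduction from 3-SAT. Apart from a source and a sink, the computation graph is the incidence graph of the formula, and the network consists of the literals, with a link between any two that are not complementary. The analysis is a count of distances 0, 1 and 2.

A short additional step gives the same conclusions when processing is free and all links have unit weight. In that case the computation graph has edge weights 1 and 3 for delay, and unit weights for cost. Our proof also replaces the original argument for delay, which has a gap.

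**Index Terms.** In-network computation, graph embedding, NP-completeness.

## I. Introduction

### A. Background

When a function of distributed data is evaluated inside a network, each intermediate operation has to be assigned to a node. The assignment determines how long the sink waits for the answer and how much is spent on processing and communication. Vyavahare, Limaye and Manjunath [1] call the resulting optimization problems MinDelay and MinCost. Their main hardness result (Theorems 1 and 3 and Corollary 1 of [1]) is that both decision problems are NP-complete and that MinCost is MAX SNP-hard. Our aim is a direct proof of this result.

The two objectives are handled separately in [1]. For cost, the authors observe that MinCost contains Multiterminal Cut. The work is then done by the theorem of Dahlhaus et al. [2], which is proved from Max Cut by analyzing a specially designed gadget. A reduction from Max Cut for a related cost model is given in [3]. For delay, [1] passes through two scheduling problems, and one step of that argument fails; see Remark 1.

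Closely related problems appear under other names. Kolen [4] proved NP-hardness of center and median problems with mutual communication. Ait Aba, Munier Kordon and Pallez [5] study scheduling on two platforms with unboundedly many processors, which is essentially MinDelay on two nodes. They prove NP-completeness for three layers of tasks and give a polynomial time algorithm for two layers. By allowing a larger network we can use just two layers, the variables and the clauses themselves.

The constructions closest to ours are those of Chuzhoy and Naor [6] for metric labeling and of Rost and Schmid [7] for virtual network embedding. Both restrict each object to a list of locations that encode local truth assignments, and we borrow this idea. The first builds on a two-prover clause-variable protocol and obtains much stronger inapproximability for its cost objective. The second uses a network node for each satisfying assignment of each clause, and recovers a global assignment by induction over the clauses. Letting each clause choose one literal, with complementary literals non-adjacent, goes back to Karp's reduction to Clique [8]. Our delay condition can also be read as a list homomorphism to a reflexive graph, a problem studied by Feder and Hell [9].

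The simplification here comes from placing variables and clauses on the same set of nodes, the literals. A clause placed on a true literal receives one input from distance 0. On a false literal it receives that input from distance 2. All other distances are 1. The delay therefore detects a false choice, and the cost counts the false choices. The main proof needs no gadgets and uses only the hardness of 3-SAT and MAX 3-SAT.

### B. Organization of the Paper

Section II defines the problems. Section III contains the complete proof of the main theorem. The proof in [1] for MinCost also covers zero processing costs with unit weights, and Section IV recovers this refinement together with a counterpart for delay. Section V discusses the size of the network.

## II. Preliminaries

We use the model of [1]. The network $\mathcal N=(V,E)$ is a connected undirected graph with link weights $T$, and $\mathtt d(u,v)$ denotes shortest path distance. The computation graph $\mathcal G=(\Omega,\Gamma)$ is a DAG with edge weights $\mathtt W$, one or more sources, and one sink. Its other vertices are called *operations*. Every vertex lies on a path from a source to the sink. Processing $\omega$ at node $u$ takes time, or costs, $\mathtt P(\omega,u)$. All numbers are nonnegative rationals.

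**Definition 1.** An *embedding* is a map $\mathcal E:\Omega\to V$, not necessarily injective, that takes each source and the sink to its prescribed node. The node prescribed for the sink is denoted by $t$. The *length* of an edge $e=(\omega,\omega')$ under $\mathcal E$ is $\ell(e)=\mathtt d(\mathcal E(\omega),\mathcal E(\omega'))$.

The cost of an embedding is

$$C(\mathcal E)=\sum_{\omega\in\Omega}\mathtt P(\omega,\mathcal E(\omega))+\sum_{e\in\Gamma}\mathtt W(e)\,\ell(e).$$

For the delay, sources finish at time zero, edge $e$ takes time $\mathtt W(e)\ell(e)$, and each remaining vertex starts processing when its last input arrives. The delay $d(\mathcal E)$ is the finishing time of the sink. Equivalently,

$$d(\mathcal E)=\max_{\omega_0\to\cdots\to\omega_k}\ \sum_{i=1}^{k}\Big(\mathtt W(\omega_{i-1},\omega_i)\,\ell(\omega_{i-1},\omega_i)+\mathtt P(\omega_i,\mathcal E(\omega_i))\Big),\tag{1}$$

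where the maximum is over source-to-sink paths of $\mathcal G$.

MinDelay and MinCost ask for embeddings that minimize $d$ and $C$, respectively. Their decision versions ask whether the minimum is at most a given number. Both are in NP, since for a given embedding the cost is an explicit sum and the finishing times can be computed in topological order.

Throughout, $F$ is a formula with variables $x_1,\dots,x_n$ and clauses $c_1,\dots,c_m$, where $m\ge1$. Each clause has one, two or three literals, on distinct variables, and every variable occurs. Put $N=\sum_j|c_j|$, so that $n\le N\le 3m$. Let $\mu$ be the least number of clauses violated by a truth assignment. Each clause is satisfied by a given assignment or by its complement, so $m-\mu\ge m/2$.

We use two standard facts. Deciding whether $\mu=0$ (3-SAT) is NP-complete [8]. Maximizing the number of satisfied clauses (MAX 3-SAT) is MAX SNP-hard [10].

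## III. Hardness of Embedding

Given $F$, we build the following instance. All links and edges have weight one.

1. **Network.** The nodes are $s$, $t$ and the $2n$ literals. Any two distinct nodes are linked, except that $x_i$ is not linked to $\bar x_i$. Thus complementary literals are at distance 2, and all other pairs of distinct nodes are at distance 1.

2. **Computation graph.** There is a source $\sigma$ fixed at $s$, a sink $\tau$ fixed at $t$, an operation $X_i$ for each variable, and an operation $Y_j$ for each clause. The edges are $\sigma\to X_i$ for all $i$, $Y_j\to\tau$ for all $j$, and a *middle edge* $X_i\to Y_j$ whenever $x_i$ or $\bar x_i$ occurs in $c_j$.

3. **Processing.** The *home* of $X_i$ is $\{x_i,\bar x_i\}$, and the home of $Y_j$ is the set of literals of $c_j$. An operation has $\mathtt P=0$ at the nodes of its home and $\mathtt P=8m$ elsewhere. The source and the sink have $\mathtt P=0$.

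Call an embedding *proper* if every operation is at home. A proper embedding is the same thing as a truth assignment together with a choice of one literal from each clause. The literals holding the $X_i$ are the true ones, and $c_j$ chooses the literal holding $Y_j$.

Let $b(\mathcal E)$ be the number of clauses that choose a false literal. A violated clause must do so, while a satisfied clause need not. Hence the assignment of $\mathcal E$ violates at most $b(\mathcal E)$ clauses, and

$$\min_{\mathcal E\text{ proper}}b(\mathcal E)=\mu.\tag{2}$$

**Example 1.** Let $F=(x_1\vee x_2\vee x_3)\wedge(\bar x_1\vee x_2\vee\bar x_3)$. Place $X_1,X_2,X_3$ at $x_1,\bar x_2,\bar x_3$ and place $Y_1$ at $x_1$. If $Y_2$ is at the true literal $\bar x_3$, its incoming edges have lengths $1,1,0$. The delay is 3 and the cost is 9. If $Y_2$ is at the false literal $x_2$, these lengths are $1,2,1$. The delay is 4 and the cost is 11.

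**Lemma 1.** *A proper embedding $\mathcal E$ has cost $n+N+2b(\mathcal E)$. Its delay is at most 3 if $b(\mathcal E)=0$ and is 4 otherwise. An improper embedding has cost and delay at least $8m$.*

*Proof.* Let $\mathcal E$ be proper. The edges leaving $\sigma$ and those entering $\tau$ have length 1. Suppose $Y_j$ is at a literal $z$ of the variable $x_i$. The edge $X_i\to Y_j$ has length 0 if $z$ is true and length 2 if $z$ is false. The other $|c_j|-1$ edges entering $Y_j$ start at literals of other variables, so they have length 1.

The edges at $Y_j$, including $Y_j\to\tau$, therefore have total length $|c_j|$ if $z$ is true and $|c_j|+2$ if $z$ is false. Summing over $j$ and adding the $n$ edges leaving $\sigma$ gives the cost. By (1), the delay is 2 plus the greatest length of a middle edge, which gives the second claim.

An improper embedding pays $8m$ at some operation, and that operation lies on a path from $\sigma$ to $\tau$. ∎

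**Theorem 1.** *Deciding MinDelay is NP-complete, even with unit weights on $\mathcal G$ and $\mathcal N$. Unless P = NP, it has no polynomial time approximation with ratio less than $4/3$.*

*Proof.* By (2) and Lemma 1, the minimum delay is at most 3 if $F$ is satisfiable and at least 4 otherwise. ∎

We turn to the cost of the same instance.

**Theorem 2.** *Deciding MinCost is NP-complete, even with unit weights on $\mathcal G$ and $\mathcal N$.*

*Proof.* Since $n+N+2m\le 8m$, no improper embedding is cheaper than a proper one. By (2) and Lemma 1, the minimum cost is

$$C^*=n+N+2\mu.$$

This is at most $n+N$ exactly when $F$ is satisfiable. ∎

MAX SNP-hardness is transferred by the following kind of reduction [10].

**Definition 2.** A *linear reduction* with constants $\alpha,\beta>0$ consists of two polynomial time maps. The first takes an instance $I$ to an instance $I'$ with $\mathrm{opt}(I')\le\alpha\,\mathrm{opt}(I)$. The second takes any solution of $I'$, whose value differs from $\mathrm{opt}(I')$ by $\delta$, to a solution of $I$ whose value differs from $\mathrm{opt}(I)$ by at most $\beta\delta$.

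**Corollary 1.** *MinCost is MAX SNP-hard, even with unit weights on $\mathcal G$ and $\mathcal N$.*

*Proof.* The MAX 3-SAT optimum is $m-\mu$, and $C^*\le 8m\le16(m-\mu)$. Given an embedding $\mathcal E$, output its truth assignment if it is proper, and an arbitrary assignment otherwise. Suppose the output violates $v$ clauses. In the first case $v\le b(\mathcal E)$, and in the second $v\le m$. In both cases Lemma 1 gives $C(\mathcal E)\ge n+N+2v$. Hence

$$v-\mu\le\tfrac12\big(C(\mathcal E)-C^*\big),$$

and we have a linear reduction with $\alpha=16$ and $\beta=1/2$. ∎

This completes the proof of the main theorem. No MAX SNP-hard problem has a polynomial time approximation scheme unless P = NP [11], so this conclusion applies to MinCost.

**Remark 1.** With unit weights on $\mathcal G$, hardness of MinDelay needs processing times that depend on the node. Suppose that $\mathtt W\equiv1$ and that $\mathtt P(\omega,u)$ is independent of $u$. The processing terms on each path in (1) are then fixed. By the triangle inequality, the lengths on the path sum to at least the distance from its source to $t$. Placing all operations at $t$ attains this bound on every path at once, and so is optimal.

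This is noted in [1] for $\mathtt P\equiv0$, but it applies equally to $\mathtt P\equiv1$, which is the choice made in the scheduling reduction of [1]. The step that fails there is the conversion of an embedding into a schedule. An embedding may run many operations simultaneously at one node, whereas a processor in the scheduling problem runs one task at a time.

The $100/99$ inapproximability bound in Theorem 2 of [1] is also stated for unit processing times and unit edge weights. That class is solved exactly by the placement above, so we do not reproduce that claim. Our Theorem 1 gives a valid bound when processing times may depend on the node.

## IV. Processing Costs are Zero

Processing costs were used only to keep operations at home. Additional sources can do the same job.

**Theorem 3.** *Suppose that $\mathtt P\equiv0$ and that every link of $\mathcal N$ has weight one.*

*(a) Deciding MinDelay is NP-complete with the edge weights of $\mathcal G$ in $\{1,3\}$.*

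*(b) Deciding MinCost is NP-complete, and MinCost is MAX SNP-hard, with all edge weights of $\mathcal G$ equal to one.*

*Proof.* Take the instance of Section III and set $\mathtt P\equiv0$. For each operation $\omega$, add three network nodes, its *anchors*, each linked exactly to the nodes in the home of $\omega$. At each anchor fix a new source, with an edge to $\omega$ of a weight $w_\omega$ chosen below.

Distances between old nodes are unchanged, because they were at most 2 and a route through an anchor has length at least 2. Every anchor is adjacent to an old node, so all distances are at most 4.

Consider the lengths of the three anchor edges of $\omega$. They are $1,1,1$ if $\omega$ is at home. They are $0,2,2$ in some order if $\omega$ is at one of its own anchors. Otherwise all three are at least 2. Thus away from home their maximum is at least 2 and their sum is at least 4.

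(a) Let $w_\omega=3$. An improper embedding has delay at least 6. In a proper embedding every $X_i$ finishes at time 3, and the anchor inputs of every $Y_j$ arrive at time 3. The delay is therefore 4 plus the greatest length of a middle edge. It is at most 5 exactly when $b(\mathcal E)=0$. By (2), delay at most 5 is attainable if and only if $F$ is satisfiable.

(b) Let $w_\omega=4\deg(\omega)$, where $\deg(\omega)$ counts the incoming and outgoing edges of $\omega$ in the graph of Section III. Moving a misplaced operation $\omega$ home saves at least $w_\omega$ on its anchor edges and adds at most $4\deg(\omega)$ on its other edges. Hence any embedding can be made proper in polynomial time without increasing its cost.

A proper embedding costs $A+n+N+2b(\mathcal E)$, where

$$A=3\sum_\omega w_\omega=12(n+2N+m)\le120m.$$

The optimum is therefore $C^*=A+n+N+2\mu$, which proves NP-hardness. Moreover, $C^*\le128m\le256(m-\mu)$. Given any embedding $\mathcal E$, make it proper and output the resulting assignment. It violates at most $\mu+(C(\mathcal E)-C^*)/2$ clauses, so the reduction is linear.

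It remains to remove the weights. Replace each anchor edge of weight $w_\omega$ by $w_\omega$ directed paths of two unit-weight edges, each through its own new operation. This adds $A\le120m$ operations. By the triangle inequality, the paths cost at least as much as the edge they replace, with equality when the new operations are placed with $\omega$. Thus the optimum is unchanged, and forgetting the new operations never increases the cost. Both conclusions carry over. ∎

## V. Discussion

### A. A fixed network

The network in Section III grows with the formula, but NP-completeness does not depend on this. Replace each variable $x$ by copies $x^1,x^2,x^3$, and use $x^h$ where $x$ occupies position $h$ of a clause. Force the copies to agree by adding the clauses $\bar x^1\vee x^2$, $\bar x^2\vee x^3$ and $\bar x^3\vee x^1$. Satisfiability is preserved, and the variables within each clause now have different superscripts.

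Let all variables with superscript $h$ share one pair of complementary network nodes. Equation (2) and Lemma 1 still hold, since their proofs need only that the variables within a clause use different pairs. So, with node-dependent processing, both decision problems are NP-complete on one fixed network of eight nodes.

### B. The smallest networks

The earlier, more specialized constructions reach two nodes for delay [5] and three nodes for cost [2]. These sizes are not part of the theorem of [1], and our reduction does not recover them.
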